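# Testing Symmetry in the Markov Switching Asymmetric GARCH Model: Stability and the Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood ratio test of the Markov switching GARCH model against its logistic smooth transition extension is studied, with $K$ regimes and all parameters estimated. Under a strictly stationary symmetric model, the statistic is bounded in probability if and only if the returns have finite variance. In the integrated case it is asymptotic to $2K\log\log\log n$, and beyond the stability boundary it is asymptotic to $2K\log\log n$. The same two rates determine how much asymmetry any test needs when the slopes are unknown.

## 1 Introduction

The GARCH model gives equal weight to good and bad news. González-Rivera [1] and Lubrano [2] removed this restriction by a smooth transition between two ARCH coefficients. Haas et al. [3] let a hidden Markov chain choose among several GARCH recursions (MS-GARCH). Alemohammad, Rezakhah and Alizadeh [4] combined these ideas in the MS-STGARCH model, where each regime has its own logistic slope. They gave a spectral condition for stability of the variance. As a separate matter, they compared the fit of their model with that of MS-GARCH.

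How much better does MS-STGARCH fit when there is no asymmetry at all? The slopes are then unidentified, as in the problems of Davies [5] and Hansen [6]. For one regime, a Lagrange multiplier test was proposed in [1], and Noh and Lee [7] determined the unidentified set. Krabbe [8] proved consistency and asymptotic normality of maximum likelihood for identified switching models. When the asymmetry depends only on the sign of the shock, Francq and Zakoïan [9] and Tao et al. [10] obtained tests with standard limits and no moment condition on the returns. None of these results gives the behavior of the likelihood ratio when the slopes range down to zero.

In this paper we show that this behavior is decided by the stability matrix of [4]. The statistic is bounded, of order $\log\log\log n$, or of order $\log\log n$, according as the spectral radius is below, equal to, or above one. We find the exact constant in both divergent cases, and show that no test avoids a loss of the same order. To our knowledge the results are new even for one regime.

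Divergent likelihood ratios were discovered by Hartigan [11] for normal mixtures, where Liu and Shao [12] established the $\log\log n$ law. Fukumizu [13] found them in neural networks. Our lower bound uses Hartigan's idea of exhibiting many nearly orthogonal scores. Here they arise in a bounded parameter set, from the tails that the recursion itself generates. Indeed, $\gamma^{-1}\tanh(\gamma y/2)$ converges in $L^2$ as $\gamma\to0$ exactly when $y$ has finite variance.

Section 2 presents the model. Section 3 gives the required statistical properties, and Section 4 contains the two theorems. Section 5 concludes. The proofs are in the appendices.

## 2 Markov switching asymmetric GARCH model

Let $\{\varepsilon_t\}$ be iid standard normal. Let $\{Z_t\}$ be an independent stationary Markov chain on $\{1,\dots,K\}$, $K\ge1$, with transition probabilities $p_{ij}$. The model of [4] is $y_t=\varepsilon_t\sqrt{H_{Z_t,t}}$, where

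$$H_{j,t+1}=\omega_j+\{a_j^-(1-w_{j,t})+a_j^+w_{j,t}\}y_t^2+b_jH_{j,t},\qquad w_{j,t}=\frac1{1+e^{-\gamma_jy_t}}.$$

Writing $a_j^\pm=a_j(1\pm\delta_j)$ and $\tau_\gamma(y)=\tanh(\gamma y/2)$, this becomes

$$H_{j,t+1}=\omega_j+a_j(1+u_{j,t})y_t^2+b_jH_{j,t},\qquad u_{j,t}=\delta_j\tau_{\gamma_j}(y_t).\tag{2.1}$$

Put $\theta=(\omega,a,b,(p_{ij}))$ and $\lambda=(\delta,\gamma)$. Two assumptions are in force throughout.

**A1.** The parameter $\theta$ ranges over a compact set $\Theta$ on which $\omega_j>0$, $0<a_1\le\dots\le a_K$, $0<b_j<1$ and $p_{ij}>0$. The parameter $\lambda$ ranges over $[-\bar\delta,\bar\delta]^K\times[0,\bar\gamma]^K$, where $0<\bar\delta<1$ and $0<\bar\gamma<\infty$.

**A2.** The true model has $\delta=0$ and a parameter $\theta_0\in\Theta$ with distinct $a_j$. The matrices $A_t=\operatorname{diag}(b)+\varepsilon_t^2ae_{Z_t}'$, where $e_j$ is the $j$th unit vector, have a negative top Lyapunov exponent. The data come from the stationary solution of $H_{t+1}=\omega+A_tH_t$.

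From now on $H_t$ denotes the true variances, and $\tilde H_t$ denotes fitted ones. At the true parameter, the stability matrix $\mathbf C$ of [4] has $(k,j)$ block

$$P(Z_{t-1}=j\mid Z_t=k)\,\{ae_j'+\operatorname{diag}(b)\}.$$

Let $\rho$ be its spectral radius. It is known that $Ey_t^2<\infty$ if and only if $\rho<1$; see [3, 14]. For $K=1$ we have $\rho=a+b$.

Let $\phi(\cdot\,;h)$ be the $N(0,h)$ density. The log likelihood is

$$\ell(\theta,u)=\log\sum_{z_1,\dots,z_n}\nu_{z_1}\prod_{t=2}^np_{z_{t-1}z_t}\prod_{t=1}^n\phi(y_t;\tilde H_{z_t,t}),\tag{2.2}$$

where $\tilde H_t$ follows (2.1) and the initial values $\nu,\tilde H_1$ are fixed and positive. With $u=u(\lambda)$, the likelihood ratio statistic is

$$\Lambda_n=2\Big\{\max_{\theta,\lambda}\ell(\theta,u)-\max_\theta\ell(\theta,0)\Big\}.$$

## 3 Statistical properties of the model

The constants $c,C>0$ and $q\in(0,1)$ may change from line to line. We write $|\cdot|$ for the $\ell^1$ norm, $\asymp$ for equality up to constant factors, and "w.h.p." for "with probability tending to one". Put

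$$\mathcal F_t=\sigma(\varepsilon_s,Z_s:s\le t),\quad \mathcal I_t=\sigma(\mathcal F_0,y_1,\dots,y_t),\quad \mathcal G=\sigma(\mathcal F_0,|\varepsilon_t|,Z_t:t\ge1).$$

Two facts are used repeatedly. First, the $|y_t|$ are $\mathcal G$-measurable, and given $\mathcal G$ the signs of $y_1,y_2,\dots$ are independent and fair. Second, since all $p_{ij}>0$:

**(M)** For $k\ge1$, the law of $(\varepsilon_s,Z_s)_{s\ge t+k}$ given $\mathcal F_t$ has density between $c$ and $1+Cq^k$ with respect to its unconditional law.

### 3.1 Tails and logistic weights

Put $\sigma^2(\gamma)=E\tau_\gamma(y_t)^2$ and $V(\gamma)=\sigma^2(\gamma)/\gamma^2$. Note that $|\tau_\gamma|$ increases in $\gamma$, while $|\tau_\gamma|/\gamma$ decreases. The tail bound below is of the type due to Kesten [15] and Goldie [16]. We prove it directly, because the $A_t$ are dependent.

**Lemma 3.1.** *If $\rho<1$, then $V\asymp1$. If $\rho\ge1$, there is $\kappa\in(0,1]$, equal to one exactly when $\rho=1$, such that*

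$$P(y_t^2>x)\asymp P(|H_t|>x)\asymp x^{-\kappa}\qquad(x\ge1).$$

*Consequently $V(\gamma)\asymp\log(2+1/\gamma)$ if $\rho=1$, and $V(\gamma)\asymp\gamma^{2\kappa-2}$ if $\rho>1$. In both cases, for $0<\gamma'<\gamma\le\bar\gamma$,*

$$E|\tau_\gamma(y_t)\tau_{\gamma'}(y_t)|\le C\sigma(\gamma)\sigma(\gamma')\{V(\gamma)/V(\gamma')\}^c.\tag{3.1}$$

**Proof.** See Appendix A.

The influence of $y_s$ on the likelihood will be bounded by a weight that depends only on the noise after time $s$. At the true parameter, define

$$\eta_t=1+\varepsilon_t^2+|\log\varepsilon_t^2|,\qquad r_{s,t}=\sum_{j=1}^K\prod_{s<i<t}\frac{b_j}{b_j+a_j\varepsilon_i^21\{Z_i=j\}},\qquad W_s=\sum_{t>s}r_{s,t}\eta_t^2.$$

Such products were used for one regime by Lee and Hansen [17]. Each factor is at most one and has conditional mean at most $1-c$. Hence $E[r_{s,t}^p\mid\mathcal F_s]\le C_pq^{t-s}$ and $E[W_s^p\mid\mathcal F_s]\le C_p$ for all $p\ge1$. Also $W_s\ge1$.

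For arrays or sequences indexed by $t\le n$, put

$$\|v\|^2=\sum_{j,t}v_{j,t}^2,\qquad\|v\|_W^2=\sum_{j,t}W_t^2v_{j,t}^2.$$

We also write $\tau_\gamma$ for the sequence $(\tau_\gamma(y_t))_{t\le n}$. Then $E\|\tau_\gamma\|_W^2\asymp n\sigma^2(\gamma)$.

**Lemma 3.2.** *For each $\epsilon>0$ there is $B$ such that, for large $n$ and with probability at least $1-\epsilon$, both $\|\tau_\gamma\|^2$ and $\|\tau_\gamma\|_W^2$ are within a factor $1\pm\epsilon$ of their means, for all $\gamma\le\bar\gamma$ with $n\sigma^2(\gamma)\ge B$.*

**Proof.** See Appendix B.

### 3.2 Likelihood

Replace $\tilde H_1$ by $H_1$, and $\nu$ by the true law of $Z_1$ given $Z_0$. The logarithm of every summand in (2.2) changes by at most $C(1+|H_1|)\sum_{t\ge1} q^t(1+y_t^2)$, which is finite almost surely by Lemma 3.1. So $\Lambda_n$ changes by $O_P(1)$, and we use these initial values from now on.

We regard $\ell$ as a $\mathcal G$-measurable function of $\theta$ and a free array $u\in[-\bar\delta,\bar\delta]^{K\times n}$. Differentiation in $u$ is denoted by $D$. Put

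$$F(u)=\ell(\theta_0,u)-\ell(\theta_0,0),\qquad S(v)=D\ell(\theta_0,0)[v]=\sum_{j,t}\xi_{j,t}v_{j,t}.$$

For suitable $C$, the event

$$\mathcal E_n=\Big\{|H_1|+\max_{t\le n}y_t^2\le n^C,\ \max_{t\le n}\eta_t\le C\log n\Big\}\in\mathcal G$$

holds w.h.p.

**Lemma 3.3.** *(a) At $\theta_0$ and every $u$,*

$$|\partial\ell/\partial u_{j,t}|\le CW_t,\qquad|D^2\ell[v,v']|\le C\|v\|_W\|v'\|_W.$$

*(b) Fix $c_0>0$. Consider a partial derivative of $\ell$ of order at most three, taken at most once in $\theta$, and in $u$ at times $s_1,\dots,s_m$ with $m\ge1$. For large $n$, on $\mathcal E_n$, for $|\theta-\theta_0|\le n^{-c_0}$ and all $u$, its absolute value is at most*

$$(\log n)^C\exp\{-c\max_{i,k}|s_i-s_k|/\log n\}.$$

**Proof.** See Appendix C.

**Lemma 3.4.** *For every fixed $\lambda$, with $u=u(\lambda)$,*

$$Ee^{F(u)}=1,\qquad E\exp\{F(u)/4+c\|u\|^2\}\le C.$$

*The constants do not depend on $\lambda$ or $n$.*

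**Proof.** See Appendix D.

The last lemma shows that estimating $\theta$ has a negligible effect.

**Lemma 3.5.** *For some $c>0$, w.h.p.,*

$$\sup_\lambda\{F(u)-n^{-c}(1+\|u\|^2)\}\le\frac{\Lambda_n}2\le\sup_\lambda\{F(u)+n^{-c}(1+\|u\|^2)\}.$$

**Proof.** See Appendix E.

## 4 Testing

### 4.1 Likelihood ratio

Put

$$L_n=\begin{cases}1,&\rho<1,\\ \log\log\log n,&\rho=1,\\ \log\log n,&\rho>1.\end{cases}$$

**Theorem 4.1.** *Under A1 and A2, $\Lambda_n=O_P(1)$ if $\rho<1$, and*

$$\Lambda_n/L_n\longrightarrow2K\quad\text{in probability if }\rho\ge1.$$

*In particular, $\Lambda_n$ is bounded in probability if and only if $Ey_t^2<\infty$.*

**Proof.** See Appendices F and G.

Thus, for integrated data, any fixed critical value or fixed penalty such as Akaike's finds asymmetry with probability tending to one, although none is present. Exact critical values remain available by classical randomization: recompute $\Lambda_n$ after giving the returns independent random signs.

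### 4.2 Detection of asymmetry

The loss is not a defect of the likelihood ratio. To see this, allow the tester to know $\theta_0$ and the initial state $(H_1,Z_0)$. Let $P_\lambda$ be the law of the sample when (2.1) is run from that state with parameters $(\theta_0,\lambda)$. Its density with respect to the null law on $\mathcal I_n$ is $e^{F(u)}$.

The amount of asymmetry in the sample is $\|u\|^2$, the sum of the squared relative changes in the ARCH coefficients. Define the minimax risk

$$R_n(s)=\inf_{\text{tests}}\Big\{P(\text{reject})+\sup_\lambda P_\lambda\big(\text{accept},\ \|u\|^2\ge s\big)\Big\}.$$

**Theorem 4.2.** *Assume A1 and A2. If $\rho<1$, then $R_n(s_n)\to0$ whenever $s_n\to\infty$. If $\rho\ge1$, there are constants $0<c<C$ such that*

$$R_n(cL_n)\to1,\qquad R_n(CL_n)\to0.$$

**Proof.** See Appendix H.

## 5 Conclusion

In the MS-STGARCH model, stability of the variance is the exact condition for the likelihood ratio of symmetry to remain bounded. Without it, each regime gains $(1+o_P(1))L_n$ in log likelihood by choosing among small slopes. The constant does not depend on the tail index or on the transition probabilities.

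The theorems give first order asymptotics for normal innovations. Limit laws for the centered statistic, the sharp constant in Theorem 4.2, and Student innovations are left for further research.

## Appendix A

*Proof of Lemma 3.1.* For $s>0$ and $x\in[0,\infty)^K$, put

$$g_k(x,i)=E[|A_k\cdots A_1x|^s\mid Z_0=i],\qquad m_k=E|A_k\cdots A_1\mathbf 1|^s.$$

We have $x\le|x|\mathbf1$ coordinatewise. If $Z_1$ indexes a largest coordinate of $x$ and $|\varepsilon_1|\ge1$, then $A_1x\ge c|x|\mathbf1$. With (M) and $m_k\le Cm_{k-1}$, this gives $g_k(x,i)\asymp|x|^sm_k$. Hence $m_{k+l}\asymp m_km_l$. Fekete's lemma, applied to both inequalities, yields $\mu(s)>0$ with

$$g_k(x,i)\asymp|x|^s\mu(s)^k.\tag{A.1}$$

By Hölder's inequality, $\log\mu$ is convex. The stacked vectors $E[A_k\cdots A_1\mathbf1\mid Z_{k+1}=j]$ evolve by multiplication by $\mathbf C$, so $\mu(1)=\rho$. If $\rho<1$, it follows that $E|H_t|<\infty$ and $V\asymp1$.

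Suppose $\rho\ge1$. By A2 and $L^1$ convergence in the subadditive ergodic theorem, some $k$ has $E[\log\|A_k\cdots A_1\|_{\rm op}\mid Z_0=i]<0$ for every $i$. So $\mu(s)<1$ for small $s$. There is therefore a unique $\kappa\in(0,1]$ with $\mu(\kappa)=1$. Moreover $\mu<1$ on $(0,\kappa)$, and $\kappa=1$ exactly when $\rho=1$.

Take $s=\kappa$. The $g_k$ are increasing and subadditive in $x$, so they are equicontinuous by (A.1). A subsequence of their Cesàro means converges to an increasing subadditive function $g\asymp|x|^\kappa$ satisfying

$$E[g(A_1x,Z_1)\mid Z_0=i]=g(x,i).$$

Put $X_t=g(H_t,Z_{t-1})$ and $R=g(A_tH_t,Z_t)/X_t$. Then $X_{t+1}=X_tR+\Delta$ with $0\le\Delta\le C$, and

$$E[R\mid\mathcal F_{t-1}]=1,\qquad c\le R\le C(1+\varepsilon_t^2),\qquad P(R>2\mid\mathcal F_{t-1})\ge c.$$

For a number $x>0$, let $f(z)=z/(1+z/x)$ and $U=X_t/x$. Stationarity and $E[R\mid\mathcal F_{t-1}]=1$ give

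$$E[f(X_tR+\Delta)-f(X_tR)]=E[f(X_t)-f(X_tR)]=xE\frac{U^2(R-1)^2}{(1+U)^2(1+UR)}\asymp xE\frac{U^2}{(1+U)^3}.$$

The right side is positive, so $E\Delta>0$. The left side tends to $E\Delta$ as $x\to\infty$. Thus $E[U^2/(1+U)^3]\asymp1/x$ for large $x$.

This gives $P(x<X_t\le2x)\le C/x$, and hence $P(X_t>x)\le C/x$. In turn,

$$c/x\le E[U^2;X_t\le\epsilon x]+P(X_t>\epsilon x)\le C\epsilon/x+P(X_t>\epsilon x).$$

Taking $\epsilon$ small proves $P(X_t>x)\asymp1/x$, which is the tail bound for $|H_t|$. It passes to $y_t^2$ because $y_t^2\le C|H_{t+1}|$ and $P(y_t^2\ge|H_t|\mid\mathcal F_{t-1})\ge c$.

Integrating $\tau_\gamma(y)^2\asymp\min(1,\gamma^2y^2)$ gives the order of $V$. If $\rho=1$, then

$$E|\tau_\gamma\tau_{\gamma'}|\le\gamma'E[|y_t|\min(1,\gamma|y_t|)]\le C\gamma\gamma'V(\gamma).$$

If $\rho>1$, choose $\kappa<\beta<\min(1,2\kappa)$. Then

$$E|\tau_\gamma\tau_{\gamma'}|\le\gamma'^\beta E[|y_t|^\beta\min(1,\gamma|y_t|)]\le C\gamma'^\beta\gamma^{2\kappa-\beta}.$$

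Dividing by $\sigma(\gamma)\sigma(\gamma')$ gives (3.1) in each case. ∎

## Appendix B

*Proof of Lemma 3.2.* Let $T_t=w_t\tau_\gamma(y_t)^2$, with $w_t=1$ or $w_t=W_t^2$. If $\rho<1$, then $T_t/\gamma^2$ extends continuously to $[0,\bar\gamma]$. It has positive mean and is dominated by the integrable variable $w_ty_t^2$. The uniform ergodic theorem gives the result.

Let $\rho\ge1$. We claim that

$$\operatorname{Cov}(T_0,T_k)\le Cq^k\sigma^2(\gamma).\tag{B.1}$$

Since $ET_0^2\le C\sigma^2$, we may assume $k\ge3$. Put $m=\lfloor k/3\rfloor$. Let $T_0'\le T_0$ be obtained by stopping the series for $W_0$ at time $m$. By Cauchy–Schwarz, $E[(T_0-T_0')T_k]\le Cq^m\sigma^2$.

Put $G=A_{k-1}\cdots A_{2m}H_{2m}$. Let $T_k'\le T_k$ be obtained by replacing $H_k$ by $H_k-G$. It depends only on the noise from time $2m$ on. So (M) gives $E[T_0'T_k']\le(1+Cq^m)(ET_0)^2$.

The function $x\mapsto\tanh^2\sqrt x$ is subadditive and at most $\min(1,x)$. With $s=\kappa/4$, it follows that

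$$T_k-T_k'\le w_k(\gamma^2\varepsilon_k^2|G|)^s.$$

By (A.1), $E[|G|^{2s}\mid\mathcal F_0]\le Cq^m|H_1|^{2s}$. Conditional Cauchy–Schwarz now gives

$$E[T_0(T_k-T_k')]\le Cq^mE[\min(1,\gamma^2|H_1|)(\gamma^2|H_1|)^s]\le Cq^m\gamma^{2\kappa}\le Cq^m\sigma^2.$$

The middle step uses Lemma 3.1 and $s<\kappa<1+s$. This proves (B.1).

Thus $N(\gamma)=\sum_{t\le n}T_t$ satisfies $\operatorname{Var}N\le C\,EN$. Apply Chebyshev's inequality along a grid that starts where $n\sigma^2=B$, on which $EN$ grows by the factor $1+\epsilon/4$, and also at $\bar\gamma$. The probability of a relative deviation above $\epsilon/4$ at any of these points is at most $C_\epsilon/B$. Monotonicity in $\gamma$ fills the gaps. ∎

## Appendix C

*Proof of Lemma 3.3.* Write $\ell=\log\sum_z\exp\sum_tX_t$, where $X_t$ is the logarithm of the factors of (2.2) at time $t$. Let $Q$ be the law on paths $z$ proportional to the summands.

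As in Douc et al. [18], $Q$ is a Markov chain with Doeblin constant at least $\min p_{ij}$, since its transition probabilities are proportional to $p_{ij}$ times a function of $j$. Let $f_i$ be functions of $(z_{t_i-1},z_{t_i})$. Davydov's covariance inequality, applied at the largest gap between the times, gives

$$|\operatorname{cum}_Q(f_1,\dots,f_l)|\le Cq^{\max|t_i-t_k|}\prod_i\|f_i\|_{L^4(Q)},\qquad l\le3.\tag{C.1}$$

A derivative of $\ell$ is a sum, over the partitions $(B_1,\dots,B_l)$ of the differentiations, of

$$\sum_{t_1,\dots,t_l}\operatorname{cum}_Q(\partial^{B_1}X_{t_1},\dots,\partial^{B_l}X_{t_l}).\tag{C.2}$$

In both parts of the lemma, $\tilde H_{j,t}\asymp H_{j,t}$. In (a) the ratio lies in $[1-\bar\delta,1+\bar\delta]$. For (b), use

$$\tilde H_{j,t}=b_j^{t-1}H_{j,1}+\sum_{1\le s<t}b_j^{t-s-1}\{\omega_j+a_j(1+u_{j,s})y_s^2\}.\tag{C.3}$$

On $\mathcal E_n$, the lags beyond a large multiple of $\log n$ contribute $o(1)$, also after differentiation in $\theta$. Moving from $\theta_0$ to $\theta$ changes the other terms by factors $1+o(1)$.

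Put $x_j=y_t^2/\tilde H_{j,t}$, so that $x_{Z_t}\asymp\varepsilon_t^2$. Changing the single coordinate $z_t$ shows that

$$Q(z_t=j)\le C\frac{x_j^{1/2}e^{-x_j/2}}{x_{Z_t}^{1/2}e^{-x_{Z_t}/2}}\le e^{C\eta_t-x_j/4}.$$

Hence $\|x_{z_t}\|_{L^4(Q)}\le C\eta_t$. Each derivative of $\log\phi(y_t;\tilde H)$ is a sum of products of relative derivatives $\partial^B\tilde H/\tilde H$, with coefficients affine in $y_t^2/\tilde H$. The coefficients therefore have $L^4(Q)$ norm at most $C\eta_t$.

(a) Put $\pi_{s,t}=\sum_ja_jb_j^{t-s-1}y_s^2/H_{j,t}$. Then $\sum_{s<t}\pi_{s,t}\le K$. Also $\pi_{s,t}\le r_{s,t}$, because

$$a_jy_s^2\le H_{j,s+1},\qquad H_{j,i+1}\ge(b_j+a_j\varepsilon_i^21\{Z_i=j\})H_{j,i}.$$

Let $\bar v_t=\sum_{s<t}\pi_{s,t}|v_s|$. Since $\tilde H$ is affine in $u$, the $L^4(Q)$ norms of $DX_t[v]$ and $D^2X_t[v,v']$ are at most $C\eta_t\bar v_t$ and $C\eta_t\bar v_t\bar v_t'$. This gives the bound on first derivatives. By (C.1) and (C.2),

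$$|D^2\ell[v,v']|\le C\Big(\sum_t\eta_t^2\bar v_t^2\Big)^{1/2}\Big(\sum_t\eta_t^2\bar v_t'^2\Big)^{1/2}.$$

The inequality $\bar v_t^2\le K\sum_{s<t}r_{s,t}|v_s|^2$ completes (a).

(b) By (C.3), $|\partial_\theta\tilde H_{j,t}|/\tilde H_{j,t}\le C\log n$. The relative derivatives in $u_{j,s}$, and in $(\theta,u_{j,s})$, vanish for $t\le s$. For $t>s$ they are at most

$$C(t-s)\min(1,n^Cq^{t-s})\le C(\log n)e^{-c(t-s)/\log n}.$$

The derivatives of $\log p_{ij}$ are bounded, and $\eta_t\le C\log n$. Insert these bounds in (C.1) and sum in (C.2). ∎

## Appendix D

*Proof of Lemma 3.4.* The first assertion holds because $e^F$ is a likelihood ratio. For the second we use the Hellinger martingale; see van de Geer [19].

Let $f_t$ and $\tilde f_t$ be the predictive densities of $y_t$ under $(\theta_0,0)$ and $(\theta_0,\lambda)$. Put $h_t^2=1-\int(f_t\tilde f_t)^{1/2}$. We claim that

$$E[h_{t+1}^2\mid\mathcal I_{t-1}]\ge c|u_{t-1}|^2,\qquad t\ge2.\tag{D.1}$$

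Fix the past and $|y_t|$, with $y_t^2\ge M|H_t|$. Put $\zeta_j=\delta_j\tau_{\gamma_j}(|y_t|)$. The true predictive law of $y_{t+1}/|y_t|$ is a normal mixture with variances $a_j+O(1/M)$, and it does not depend on the sign of $y_t$.

For the two signs of $y_t$, the fitted laws $f^\pm$ have common weights $\alpha_j\ge c$. Their variances are $v_j\pm a_j\zeta_j$, where $v_j=a_j+O(1/M)$. Let $h^\pm$ be the corresponding values of $h_{t+1}$. We show that $h^++h^-\ge c|\zeta|$ for a sufficiently large fixed $M$.

Otherwise there is a sequence with $M\to\infty$ and $h^++h^-=o(|\zeta|)$, along which all weights, $\zeta$ and $\zeta/|\zeta|$ converge. There are two cases.

- Suppose $\zeta\to\zeta^*\ne0$. A finite normal mixture determines its mixing measure (Teicher [20]). So both lists $(a_j(1\pm\zeta_j^*))_j$ are permutations of the distinct numbers $a_j$. Adding their sums of squares gives $\sum a_j^2\zeta_j^{*2}=0$, a contradiction.
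- Suppose $\zeta\to0$ and $\zeta/|\zeta|\to z$. Then $(f^+-f^-)/|\zeta|$ converges pointwise to $2\sum_j\alpha_ja_jz_j\partial_h\phi(\cdot\,;a_j)$. This function is nonzero, because its nonzero terms have different Gaussian rates of decay. By Fatou's lemma, this contradicts $\int|f^+-f^-|\le C(h^++h^-)=o(|\zeta|)$.

The event $y_t^2\ge M|H_t|$ has conditional probability at least $c$. On it $|y_t|\ge|y_{t-1}|$ if $M$ is large, so $|\zeta|\ge|u_{t-1}|$. Averaging over the sign of $y_t$ proves (D.1).

The process $e^{F/2}/\prod_{t\le n}(1-h_t^2)$ is a martingale in $n$. Hence

$$E\exp\Big\{F/2+\sum_{t\le n}h_t^2\Big\}\le1.$$

By (D.1) and $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning gives

$$E\exp\Big\{-\sum_{t\le n}h_t^2+c\sum_{t\le n-2}|u_t|^2\Big\}\le1.$$

The last two terms of $\|u\|^2$ are bounded, so Cauchy–Schwarz finishes the proof. ∎

## Appendix E

*Proof of Lemma 3.5.* We first show that the maximizers in $\theta$ converge at a polynomial rate. Enclose $\Theta$ in a compact convex polytope satisfying A1.

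We use Łojasiewicz's inequality [21, Theorem 6.4]. If $f,g$ are real analytic near a compact polytope, and $g$ vanishes at each zero of $f$ in it, then $|g|^N\le C|f|$ there for some $N$.

Let $p$ and $\tilde p$ be the true and fitted predictive densities of three successive observations. They are analytic in the observations, the parameters, and the initial variances and regime probabilities. Treat these initial quantities as free variables, bounded below by $c$, with the true variances at most $M$.

If a fitted variance exceeds a large $M'$, the Hellinger distance between $p$ and $\tilde p$ is bounded below. Otherwise all variables lie in a compact polytope. There the analytic function

$$d=\int_{[0,1]^3}(p-\tilde p)^2$$

is at most a constant times the squared Hellinger distance.

Suppose $d=0$. Then $p=\tilde p$ everywhere. Label the three times $1,2,3$, and mark fitted quantities by tildes. For large $y_1$ the $H_{j,2}$ are distinct. By [20] and analyticity, the functions $y_1\mapsto\tilde H_{j,2}$ are a permutation of the functions $y_1\mapsto H_{j,2}$. Comparing even parts and using the ordering in A1, the permutation is the identity and $\tilde a=a$. Comparing odd parts gives $u=0$.

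The same argument gives $\tilde H_{j,3}=H_{j,3}$. Since $H_{j,2}$ is not constant, $\tilde\omega=\omega$ and $\tilde b=b$. For large $y_1,y_2$ the regime probabilities also agree at times 2 and 3. Denoting those at time 2 by $\alpha_i$, the filter recursion gives

$$\sum_i\alpha_i\phi(y_2;H_{i,2})(p_{ij}-\tilde p_{ij})=0.$$

Hence $\tilde p_{ij}=p_{ij}$, and $\theta=\theta_0$.

The squared Hellinger distance is therefore at least $c|\theta-\theta_0|^N$ for some $N$. Divide the sample into blocks of three. Let $J_n$ count the blocks that start with $|H_t|\le M$. Successive conditioning gives

$$E\exp\{\tfrac12[\ell(\theta,u)-\ell(\theta_0,0)]+cJ_n|\theta-\theta_0|^N\}\le1.$$

For large $M$, the ergodic theorem gives $J_n\ge n/4$ w.h.p. On $\mathcal E_n$, the functions $u$, $\ell$ and $D\ell$ are Lipschitz in $(\theta,\lambda)$ with constant $n^C$, directly from (2.2). Markov's inequality on a net of polynomial size now shows that, w.h.p. and for all $(\theta,\lambda)$,

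$$\ell(\theta,u)-\ell(\theta_0,0)\le C\log n-cn|\theta-\theta_0|^N.$$

Thus the unrestricted and restricted maximizers, $\hat\theta$ and $\check\theta$, lie within $n^{-c_0}$ of $\theta_0$ w.h.p., for some $c_0\in(0,1)$.

Put $F_\theta(u)=\ell(\theta,u)-\ell(\theta,0)$. Then

$$\sup_\lambda F_{\check\theta}(u)\le\Lambda_n/2\le\sup_\lambda F_{\hat\theta}(u).$$

Let $|\theta-\theta_0|\le n^{-c_0}$. By Taylor's formula and Lemma 3.3(b),

$$F_\theta(u)-F(u)=\{D\ell(\theta,0)-D\ell(\theta_0,0)\}[u]+O\big(n^{-c_0}(\log n)^C\|u\|^2\big).$$

Given $\mathcal G$, the first term is a sum of independent signs. Its coefficient vector has norm at most $n^{-c_0}(\log n)^C\|u\|$. Hoeffding's inequality on a net of polynomial size bounds it w.h.p., uniformly in $(\theta,\lambda)$, by $n^{-c_0}(\log n)^C(1+\|u\|)$. The lemma follows with $c=c_0/2$. ∎

## Appendix F

*Proof of Theorem 4.1: upper bound.* Write $L=L_n$ and fix a small $\epsilon>0$. Constants $C_\epsilon$ may depend on $\epsilon$, while $c$ and $C$ do not. We prove that, for large $n$ and with probability at least $1-C\epsilon$,

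$$F(u)\le(K+C\sqrt\epsilon)L-\sqrt\epsilon\,\|u\|^2+C_\epsilon\qquad\text{for all }\lambda.\tag{F.1}$$

With Lemma 3.5, this gives the upper bounds in all three cases.

**The grid.** Take $B$ from Lemma 3.2 and work on the event of that lemma, which belongs to $\mathcal G$. Define $\gamma_*$ by $n\sigma^2(\gamma_*)=B$. Put $\psi_\gamma=\tau_\gamma/\gamma$.

The function $E\|\psi_\gamma\|_W^2\asymp nV(\gamma)$ is continuous and decreasing. By Lemma 3.1 we can therefore choose $\bar\gamma=g_0>\dots>g_J=\gamma_*$ so that

$$U_i:=E\|\psi_{g_i}\|_W^2\quad\text{satisfies}\quad U_{i+1}\le(1+\epsilon)U_i,\qquad J\le C_\epsilon e^L.$$

Consider the arrays $u'$ with rows $k_j\psi_{g_{i_j}}/\sqrt{U_{i_j}}$, where $i_j<J$ and $k_j\in\mathbb Z$, that correspond to parameters allowed by A1. These parameters are deterministic. Sum each bound of Lemma 3.4 with weights $J^{-K}\prod_j(1+k_j^2)^{-1}$, and apply Markov's inequality.

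Since $\|u'\|^2\ge c|k|^2$, outside an event of probability $\epsilon$ all grid arrays satisfy

$$F(u')\le KL+C\log(1+|k|)+C_\epsilon,\qquad F(u')\le4KL-c|k|^2+C_\epsilon.\tag{F.2}$$

**Approximation.** Given $\lambda$, put $u_j'=0$ and $k_j=0$ if $\gamma_j\le\gamma_*$. Otherwise $g_{i+1}<\gamma_j\le g_i$ for some $i$. In that case take $i_j=i$, and let $k_j$ be $\delta_j\gamma_j\sqrt{U_i}$ rounded towards zero. The resulting amplitude is at most $|\delta_j|$, so $u'$ belongs to the grid.

Pointwise monotonicity of $|\psi_\gamma|$ gives

$$\|\psi_\gamma-\psi_{\gamma'}\|_W^2\le\big|\|\psi_\gamma\|_W^2-\|\psi_{\gamma'}\|_W^2\big|,\tag{F.3}$$

and likewise for $\tau_\gamma$. Within the $i$th cell, the right side is at most $C\epsilon U_i$. Also $\|\tau_{\gamma_*}\|_W\le C_\epsilon$. Hence

$$\|u-u'\|_W\le C\sqrt\epsilon|k|+C_\epsilon,\qquad\|u\|_W+\|u'\|_W\le C|k|+C_\epsilon.\tag{F.4}$$

Let $S_j$ be the restriction of $S$ to row $j$. Given $\mathcal G$, it has sub-Gaussian increments for the metric $C\|\cdot\|_W$ along these sequences, by Lemma 3.3(a).

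We use Dudley's inequality [22, Section 8.1] in the following form. Suppose an index set has diameter at most $\Delta$, and is covered by $C(\Delta/r)^2$ balls of radius $r$ for each $r\le\Delta$. Then the oscillation of a process with sub-Gaussian increments exceeds $C\Delta(1+x)$ with probability at most $2e^{-x^2}$.

By (F.3), this applies to each cell and to $\{\tau_\gamma:\gamma\le\gamma_*\}$. A union bound shows that, outside an event of probability $\epsilon$, for all $i,j$,

$$\sup_{g_{i+1}\le\gamma\le g_i}|S_j(\psi_\gamma-\psi_{g_i})|\le C\sqrt{\epsilon U_i}\,(\sqrt L+C_\epsilon),$$

$$|S_j(\psi_{g_i})|\le C\sqrt{U_i}\,(\sqrt L+C_\epsilon),\qquad\sup_{\gamma\le\gamma_*}|S_j(\tau_\gamma)|\le C_\epsilon.$$

It follows that $|S(u-u')|\le(C\sqrt\epsilon|k|+C_\epsilon)(\sqrt L+C_\epsilon)$. By Lemma 3.3(a) and (F.4),

$$F(u)-F(u')\le|S(u-u')|+C\|u-u'\|_W(\|u\|_W+\|u'\|_W)\le C\sqrt\epsilon(|k|^2+L)+C_\epsilon.$$

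Average the two bounds in (F.2), giving the second the weight $C'\sqrt\epsilon$. For a large constant $C'$, its negative term absorbs all the other terms in $k$, including the bound on $\sqrt\epsilon\|u\|^2$ from (F.4). This proves (F.1). ∎

## Appendix G

*Proof of Theorem 4.1: lower bound.* Let $\rho\ge1$ and $m=\lfloor e^L/L^3\rfloor$. Choose new slopes $g_1,\dots,g_{Km}$ with $V(g_i)=e^{iL^2}$. Since $\log V(g_{Km})=o(e^L)$, Lemma 3.1 gives

$$N_i:=n\sigma^2(g_i)=n^{1-o(1)}$$

uniformly in $i$.

Assign $m$ of these slopes to each regime, and let $j(i)$ be the regime of $g_i$. Let $v^i$ be the array with $\tau_{g_i}$ in row $j(i)$ and zeros elsewhere. Then

$$S(v^i)=\sum_t\operatorname{sign}(y_t)\,x_t^i,\qquad x^i_t=\xi_{j(i),t}\,\tau_{g_i}(|y_t|).$$

The vectors $x^i$ are $\mathcal G$-measurable, and $|x^i_t|\le(\log n)^C$ on $\mathcal E_n$.

**Quadratic expansion.** Let $v=v^i\pm v^k$, and let $v_s$ be its part at time $s$. At $(\theta_0,0)$,

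$$D^2\ell[v,v]+\|x^i\pm x^k\|^2=\sum_{s\ne t}D^2\ell[v_s,v_t]+\sum_s\{D^2\ell[v_s,v_s]+(D\ell[v_s])^2\}.$$

Given $\mathcal G$, the first sum is a quadratic form in the signs with zero diagonal. By Lemma 3.3(b), its conditional second moment is at most $n(\log n)^C$ on $\mathcal E_n$.

For the second sum we use the missing information identity of Louis [23]. Put

$$\chi_t=\tfrac12(\varepsilon_t^2-1),\qquad d_{s,t}=D\tilde H_{Z_t,t}[v_s]/H_{Z_t,t}.$$

Differentiating (2.2) twice shows that the second sum is $E[Y\mid\mathcal I_n]$, where

$$\begin{aligned}Y&=\sum_s\Big\{\Big(\sum_{t>s}\chi_td_{s,t}\Big)^2+\sum_{t>s}(\tfrac12-\varepsilon_t^2)d_{s,t}^2\Big\}\\&=\sum_{t\le n}\sum_{s<t}\Big\{(\chi_t^2+\tfrac12-\varepsilon_t^2)d_{s,t}^2+2\chi_td_{s,t}\sum_{s<l<t}\chi_ld_{s,l}\Big\}.\end{aligned}$$

The $t$th term has mean zero given $\mathcal F_{t-1}$ and $Z_t$. Its $L^2$ norm is bounded, since $|d_{s,t}|\le Cr_{s,t}$. Therefore $EY^2\le Cn$.

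Chebyshev's inequality and polarization now give, w.h.p. and for all $i,k$,

$$D^2\ell[v^i,v^k]=-\langle x^i,x^k\rangle+O(n^{0.6}).$$

Lemma 3.3(b) bounds the cubic Taylor remainder by $n(\log n)^C\max_j|\delta_j|^3$. So, w.h.p. and uniformly over $|\delta_j|\le n^{-0.4}$ and indices $i_j$ assigned to regime $j$,

$$F\Big(\sum_j\delta_jv^{i_j}\Big)=\sum_j\delta_jS(v^{i_j})-\frac12\Big\|\sum_j\delta_jx^{i_j}\Big\|^2+o(1).\tag{G.1}$$

**Near orthogonality.** By Lemmas 3.2 and 3.3(a), w.h.p. $N_i/2\le\|v^i\|^2\le2N_i$ and $\|x^i\|^2\le CN_i$ for all $i$.

For a lower bound, average (G.1) at $\pm n^{-0.4}v^i$ and compare with (F.1). With probability at least $1-C\epsilon$, for all $i$,

$$\tfrac12\|x^i\|^2\ge\sqrt\epsilon\,\|v^i\|^2-n^{0.8}(CL+C_\epsilon).$$

Since $\epsilon$ is arbitrary and $L\to\infty$, w.h.p. $\|x^i\|^2\ge N_i/L$ for all $i$.

For $i\ne k$, the bound $|\xi_{j,t}|\le CW_t$ and (3.1) give

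$$E|\langle x^i,x^k\rangle|\le C\sqrt{N_iN_k}\,e^{-cL^2}.$$

There are at most $K^2e^{2L}$ pairs. Hence, w.h.p. and for all $i\ne k$,

$$N_i/L\le\|x^i\|^2\le CN_i,\qquad|\langle x^i,x^k\rangle|\le e^{-cL^2}\|x^i\|\|x^k\|.\tag{G.2}$$

**The maximum.** Condition on $\mathcal G$, on the event that $\mathcal E_n$ and (G.2) hold. Put $T_i=S(v^i)/\|x^i\|$. These sums of signs have unit coefficient vectors, with entries at most $n^{-1/2+o(1)}$.

Fix a regime. Over its $m$ indices, $L^{-1}\log\sum_ie^{LT_i}$ is within one of $\max_iT_i$. Replace the signs one at a time by standard normal variables, following Lindeberg's method as used by Chatterjee [24]. The expectation of this smooth maximum changes by at most

$$CL^2n\cdot n^{-3/2+o(1)}=o(1).$$

The resulting normal variables have correlations $o(1)$. Slepian's comparison with equicorrelated normal variables therefore gives

$$E[\max_iT_i\mid\mathcal G]\ge(1-o(1))\sqrt{2\log m}=(1-o(1))\sqrt{2L}.$$

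The conditional variance of the maximum is at most four, by the Efron–Stein inequality. So each regime $j$ has an index $i_j$ with $T_{i_j}\ge(1-o_P(1))\sqrt{2L}$.

Take $\delta_j=\sqrt{2L}/\|x^{i_j}\|$, which is at most $n^{-0.4}$. By (G.1) and (G.2),

$$F(u)\ge(K-o_P(1))L,\qquad\|u\|^2\le CL^2\quad\text{w.h.p.}$$

Lemma 3.5 gives $\Lambda_n\ge(2K-o_P(1))L$. ∎

## Appendix H

*Proof of Theorem 4.2.* Consider the test that rejects when $\sup_\lambda F(u)>x_n$. By Lemma 3.4, for every $\lambda$,

$$P_\lambda(\text{accept},\|u\|^2\ge s)\le E[e^{F(u)};F(u)\le x_n,\|u\|^2\ge s]\le Ce^{3x_n/4-cs}.$$

Take $x_n=\sqrt{s_n}$ if $\rho<1$, and $x_n=2KL$ if $\rho\ge1$. The size tends to zero by (F.1). This proves both assertions that the risk tends to zero.

For the remaining assertion we mix over scales, as in Spokoiny's lower bound for adaptive testing [25]. Use the $m$ slopes assigned to the first regime in Appendix G. Put $u^i=\beta_iv^i$, where $\beta_i^2=c_1L/N_i$. For small $c_1$, w.h.p. and for all $i$,

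$$\beta_i^2\|x^i\|^2\le L/2,\qquad\|u^i\|^2\ge c_1L/2.\tag{H.1}$$

By (G.1), the uniform mixture of these alternatives has density $(1+o_P(1))M_n$, where

$$M_n=\frac1m\sum_i\exp\{\beta_iS(v^i)-\tfrac12\beta_i^2\|x^i\|^2\}.$$

We have $\log\cosh z=z^2/2+O(z^4)$ and $\cosh z\le e^{z^2/2}$. Hence, w.h.p., $E[M_n\mid\mathcal G]=1+o(1)$ and

$$E[M_n^2\mid\mathcal G]\le\frac1{m^2}\sum_{i,k}e^{\beta_i\beta_k\langle x^i,x^k\rangle}\le\frac{e^{L/2}}m+\exp(Le^{-cL^2})=1+o(1).$$

The mixture density thus tends to one in probability. It has mean one, so it also tends to one in $L^1$. Consequently (H.1) holds w.h.p. under the mixture, and uniformly over all tests,

$$\sup_\lambda P_\lambda(\text{accept},\|u\|^2\ge c_1L/2)\ge P(\text{accept})-o(1).$$

Therefore $R_n(c_1L_n/2)\to1$. ∎
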